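# The Optimal Monotone Rule for Forgetful Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest storage capacity of a forgetful neural net whose couplings are real numbers updated by order-preserving maps. The net has $N$ neurons, learns independent unbiased patterns and is in its stationary regime. A pattern counts as stored if a given neuron is stable at it with probability at least $1-\delta$. We show that, as $\delta\to0$ and $N/\log(1/\delta)\to\infty$, no such rule stores more than $(1+o(1))N/(2e\log(1/\delta))$ patterns. The linear marginalist rule attains this bound, and any rule which attains it produces asymptotically the same couplings up to scale. No smoothness, contractivity or moment condition is needed. The proof rests on a general theorem: a stationary iterated function system of non-decreasing maps on the line, with probabilities at least $p$, is asymptotically reversible over $k$ steps as $kp\to\infty$, uniformly in the system.

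## 1 Introduction

Forgetful neural nets were proposed in [10,17,18] as memories which can go on learning indefinitely. Each synaptic coupling is a real number, updated by one of two maps whenever a pattern is presented. Behn *et al.* [2] studied this random iteration, and Edalat [5] treated it as an iterated function system (IFS) with probabilities acting on a probabilistic power domain. This gave algorithms for the limiting distribution of the couplings and for expected values which enter estimates of the storage capacity. These algorithms take the learning rule as given. They leave open which rule stores the most patterns, and how many it stores.

Capacities have been calculated for particular rules, mostly by replica or signal-to-noise methods. The linear, or marginalist, rule is treated in [4,16,17], bounded rules in [8,13,18] and smooth rules in [8]. Limits for whole classes of synapses are known in terms of their number of states [6,12]. Such limits do not constrain a real-valued coupling, which can hold its entire history in its digits.

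We answer the question for all order-preserving rules, a class which contains every forgetful rule considered in [5]. We work in the stationary regime, with independent unbiased patterns. We use the classical criterion [9] that a neuron, started in a stored pattern, is flipped by its update with probability at most $\delta$. By this criterion the Hopfield net holds about $N/(2\log(1/\delta))$ patterns (see also [15]). We prove that, as $\delta\to0$ and $N/\log(1/\delta)\to\infty$, the best order-preserving rule holds

$$(1+o(1))\,\frac{N}{2e\log(1/\delta)}.$$

The marginalist rule is asymptotically the only optimal one. In particular, the smooth rule $\tanh$ and the clipped rule fall short by a constant factor, however they are tuned. The results extend to randomised rules whose probabilities are all much larger than $\log(1/\delta)/N$. Monotonicity cannot be dropped, since a continuous non-monotone rule matches the Hopfield net. We make no claim about the retrieval capacity of replica theory, which is a different criterion.

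The factor $1/e$ for the marginalist rule itself is familiar from signal-to-noise calculations [4,17]. What is new is the upper bound for all monotone rules and the uniqueness of the optimum. Both follow from the fact that a monotone IFS, observed over long times, has a self-adjoint transition operator in the limit. For one-dimensional diffusions this symmetry is classical [11]. Here no diffusion approximation is assumed, and the maps may be discontinuous or expanding. We use Siegmund's duality [19] and a Lipschitz property of monotone martingales, which is also exploited in [14]. The converse problem, of approximating a given diffusion by coin tossing, is treated in [1].

## 2 Order-theoretic Framework

By a *monotone system* we mean an IFS with probabilities

$$\{\mathbb R;\ f_1,\dots,f_K;\ p_1,\dots,p_K\}$$

whose maps are non-decreasing, together with an invariant probability measure $\pi=\sum_i p_i\,\pi\circ f_i^{-1}$. We do not require $\pi$ to be unique. We write $p=\min_i p_i>0$, and $(x_k)_{k\in\mathbb Z}$ for the stationary chain obtained by applying independently chosen maps.

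We first bring all such systems onto a common space. Let $\Pi(y)=\pi((-\infty,y])$, and let $Q(x)=\inf\{y:\Pi(y)\ge x\}$ be the quantile function of $\pi$.

**Lemma 2.1** *There are continuous non-decreasing maps $D_i:[0,1]\to[0,1]$, fixing $0$ and $1$, such that*

$$\sum_i p_iD_i(u)=u. \tag{1}$$

*The maps $\psi_i(x)=\min\{u:D_i(u)\ge x\}$, with probabilities $p_i$, leave Lebesgue measure invariant, and $Q\circ\psi_i=f_i\circ Q$ almost everywhere.*

**Proof.** Since $\pi\circ f_i^{-1}\le\pi/p_i$, this measure has a bounded density $\rho_i$ with respect to $\pi$, and $\sum_ip_i\rho_i=1$. Put $D_i(u)=\int_0^u\rho_i(Q(x))\,dx$. Then (1) holds. We have $\psi_i(x)\le u$ iff $x\le D_i(u)$, so (1) also gives the invariance of Lebesgue measure.

Finally, $Q(\psi_i(x))\le y$ iff $x\le D_i(\Pi(y))=\pi(f_i\le y)$. The set $\{x:f_i(Q(x))\le y\}$ is a lower set of the same measure, so the two sets agree up to an endpoint. Let $y$ range over the rationals. ∎

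We may therefore take $x_k=Q(U_k)$, where $(U_k)$ is the stationary chain of the maps $\psi_i$. Its transition operator

$$Pg=\sum_ip_i\,g\circ\psi_i$$

is a contraction of $L^2[0,1]$, whose norm and inner product we denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. It preserves monotonicity and pointwise bounds. By Helly's theorem, the monotone functions with a given bound form a compact subset of $L^2[0,1]$.

Let $\mathbf 1_u$ be the indicator of $[0,u]$. Then $P\mathbf 1_u=\sum_ip_i\mathbf 1_{D_i(u)}$. Let $M^u_k$ be the result of applying $k$ independently chosen maps $D_i$ to $u$; this is the dual chain of [19]. By (1) it is a martingale, and

$$\langle P^k\mathbf 1_u,\mathbf 1_v\rangle=\mathbb E\min(M_k^u,v). \tag{2}$$

By Jensen's inequality this quantity is non-increasing in $k$. If the same maps are applied to two points, their order is preserved, so that

$$\mathbb E|M_k^u-M_k^v|=|u-v|. \tag{3}$$

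Put $d(u)=\max_i|D_i(u)-u|$. The next lemma says that the dual chain cannot jump far across a point where $d$ is small, and spends little time where $d$ is large.

**Lemma 2.2** *(i) If $a\le x\le b$, then $a-d(a)\le D_i(x)\le b+d(b)$ for all $i$.*

*(ii) For $\rho>0$, the expected number of $k\ge0$ with $d(M^u_k)>\rho$ is at most $1/(p\rho^2)$.*

**Proof.** Part (i) is monotonicity. A step from $x$ has variance at least $p\,d(x)^2$, and the expected sum of these variances is at most $1$. This gives (ii). ∎

## 3 Monotone Learning Processes

A *long sequence* is a sequence of monotone systems, each with a positive integer $n$, such that $np\to\infty$. The system, and hence $P$, varies along the sequence, but we suppress this in the notation. Let $\zeta$ be an independent random time with $\mathbb P(\zeta=k)=n^k/(n+1)^{k+1}$ for $k\ge0$, and put

$$R=\mathbb E\,P^\zeta=(I+n(I-P))^{-1}.$$

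**Proposition 3.1** *Every long sequence has a subsequence along which $R$ converges strongly to a self-adjoint operator.*

**Proof.** *Step 1: the limit.* Let $\mu^n_u$ be the law of $M^u_\zeta$. By (3), the maps $u\mapsto\mu_u^n$ are 1-Lipschitz for the Kantorovich metric. We may assume that they converge uniformly to a map $u\mapsto\mu_u$. The measure $\mu_u$ has mean $u$. By (2),

$$\langle R\mathbf 1_u,\mathbf 1_v\rangle\to\Gamma(u,v):=\int\min(x,v)\,d\mu_u(x).$$

The functions $R\mathbf 1_u$ lie in a fixed compact set, and the $\mathbf 1_u$ span a dense subspace. Hence $R$ converges strongly, and it remains to show that $\Gamma$ is symmetric.

Put $\rho=(np)^{-1/4}$ and $S_n=\{u:d(u)\le\rho\}$. These compact sets contain $0$ and $1$, and we may assume that they converge to a set $S$ in the Hausdorff metric. Since $\mathbb P(\zeta=k)\le1/n$, Lemma 2.2(ii) gives

$$\mathbb P(M^u_\zeta\notin S_n)\le\frac1{np\rho^2}\to0. \tag{4}$$

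So every $\mu_u$ is carried by $S$.

*Step 2: locality.* We claim that, if $a<u<b$ and $a,b\in S$, then

$$\mu_u=q^-\mu_a+q^+\mu_b+\kappa, \tag{5}$$

where $q^\pm\ge0$ and $\kappa$ is a non-negative measure carried by the closure of $S\cap(a,b)$.

Let $\eta_n\to0$ exceed the Hausdorff distance from $S_n$ to $S$. Let $\tau$ be the time at which $M^u$ leaves $(a+\eta_n,b-\eta_n)$. There are points of $S_n$ within $\eta_n$ of $a$ and of $b$. Lemma 2.2(i), applied to these points, shows that $M^u_\tau$ is within $\eta_n+\rho$ of $a$ or of $b$. As $\zeta$ is memoryless,

$$\mu^n_u=\mathbb E\big[\mu^n_{M^u_\tau};\ \tau\le\zeta\big]+\mathbb P(M_\zeta^u\in\cdot\,,\ \zeta<\tau).$$

If $\zeta<\tau$ and $M^u_\zeta\in S_n$, then $M^u_\zeta$ is within $\eta_n$ of $S\cap(a,b)$. Using (4) and passing to the limit along a subsequence, we obtain (5).

If $(a,b)$ is a component of $[0,1]\setminus S$, then $\kappa=0$, and the means determine $q^\pm$. Thus $\Gamma(u,v)$ is affine in $u$ on $[a,b]$. It is affine in $v$ there too, because $\mu_u$ is carried by $S$. It therefore suffices to prove that $\Gamma(u,v)=\Gamma(v,u)$ for $u,v\in S\cap(0,1)$.

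*Step 3: a tridiagonal system.* Fix $w>0$. Form a grid $0=u_0<\dots<u_L=1$ from $u$, $v$, and the least and greatest points of $S$ in each interval $[kw,(k+1)w]$ which meets $S$. Each cell of the grid has length at most $w$, or has no point of $S$ in its interior.

For $0<j<L$, apply (5) to $u_{j-1}<u_j<u_{j+1}$ to get $q_j^\pm$ and $\kappa_j$. The measure $\kappa_j$ is carried by points within $w$ of $u_j$; denote its mass by $k_j$. The probability measure

$$\nu_j=q_j^-\delta_{u_{j-1}}+q_j^+\delta_{u_{j+1}}+\kappa_j$$

has mean $u_j$. Put $c_j=\int(x-u_j)_+\,d\nu_j$.

Let $\Phi$ be continuous and affine on each cell. Write $\Delta\Phi(j)$ for its right slope minus its left slope at $u_j$, and

$$A\Phi(j)=\Phi(u_j)-q_j^-\Phi(u_{j-1})-q_j^+\Phi(u_{j+1}).$$

On $[u_{j-1},u_{j+1}]$, the function $\Phi$ is an affine function plus $\Delta\Phi(j)(x-u_j)_+$. Integrating against $\nu_j$ gives

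$$A\Phi(j)=\int\Phi\,d\kappa_j-c_j\,\Delta\Phi(j). \tag{6}$$

For $0<l<L$, define $G_l$ on the grid by $G_l(u_j)=\min(u_j,u_l)-\Gamma(u_j,u_l)$. It vanishes at $0$ and $1$. Apply (6) to $\min(\cdot,u_l)$ and (5) to $\Gamma(\cdot,u_l)$, and subtract. This gives

$$AG_l(j)=c_j\,\delta_{jl}. \tag{7}$$

We also have a maximum principle:

$$\Phi(0)=\Phi(1)=0\ \text{ and }\ |A\Phi(j)|\le wk_j\text{ for all }j\quad\Longrightarrow\quad|\Phi|\le w. \tag{8}$$

Indeed, suppose that $\max\Phi>w$, and let $u_j$ be the leftmost maximiser. Then

$$A\Phi(j)\ge k_j\Phi(u_j)+q_j^-\big(\Phi(u_j)-\Phi(u_{j-1})\big).$$

This forces $k_j=q_j^-=0$, which is impossible because $\nu_j$ has mean $u_j$. The same argument applies to $-\Phi$.

*Step 4: comparison with a symmetric matrix.* Let $J=\{0<j<L:c_j>0\}$. For an interior index $j\notin J$ we have $\nu_j=\kappa_j=\delta_{u_j}$. For $l\in J$, let $\Phi_l$ be affine on each cell, vanish at the grid points with index outside $J$, and solve

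$$-\Delta\Phi_l(j)+\frac{k_j}{c_j}\Phi_l(u_j)=\delta_{jl}\qquad(j\in J).$$

For $l\notin J$ put $\Phi_l=0$. The matrix of this system is symmetric and positive definite, with non-positive entries off the diagonal. Hence $\Phi_l\ge0$ and $\Phi_l(u_j)=\Phi_j(u_l)$.

It follows that $\Delta\Phi_l(j)\ge0$ for $j\ne l$, and $\Delta\Phi_l(l)\ge-1$. The first slope of $\Phi_l$ is non-negative and the last is non-positive. So all its slopes lie in $[-1,1]$.

By (6), for every $0<j<L$,

$$A\Phi_l(j)=c_j\delta_{jl}+\int\big(\Phi_l-\Phi_l(u_j)\big)\,d\kappa_j;$$

for $j\notin J$ both sides vanish. The integral has modulus at most $wk_j$. By (7) and (8), $|\Phi_l-G_l|\le w$ on the grid. Therefore $|\Gamma(u,v)-\Gamma(v,u)|\le2w$, and $w$ was arbitrary. ∎

We now pass from the random time $\zeta$ to fixed times.

**Theorem 3.2** *Every long sequence has a subsequence with the following property. There is a spectral measure $E$ on $[0,\infty]$ such that, whenever $k/n\to t\in(0,\infty)$,*

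$$P^k\to T_t:=\int e^{-\lambda t}\,dE(\lambda)\qquad\text{strongly on }L^2[0,1].$$

**Proof.** As $P$ is a contraction, $\|R\|\le1$ and $\langle Rg,g\rangle\ge0$. The limit in Proposition 3.1 can therefore be written as $\int(1+\lambda)^{-1}dE(\lambda)$. For $0<\theta<2$,

$$(\theta I+n(I-P))^{-1}=\sum_{j\ge0}(1-\theta)^jR^{j+1}\ \to\ \int\frac{dE(\lambda)}{\theta+\lambda}=\int_0^\infty e^{-\theta t}T_t\,dt.$$

The left side also equals $n^{-1}\sum_{k\ge0}(1+\theta/n)^{-k-1}P^k$.

The functions $t\mapsto\langle P^{\lfloor tn\rfloor}\mathbf 1_u,\mathbf 1_v\rangle$ are bounded and non-increasing. Any Helly limit of them has the same Laplace transform on $(0,2)$ as the continuous function $\langle T_t\mathbf 1_u,\mathbf 1_v\rangle$, and so coincides with it for $t>0$. By monotonicity the convergence holds whenever $k/n\to t$. Compactness then gives $P^k\mathbf 1_u\to T_t\mathbf 1_u$ in norm, and density finishes the proof. ∎

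**Corollary 3.3** *There is a function $\omega$, tending to $0$ at infinity, such that for every monotone system, every $k\ge1$ and all $a,b\in\mathbb R$,*

$$\big|\mathbb P(x_0\le a,\ x_k\le b)-\mathbb P(x_0\le b,\ x_k\le a)\big|\le\omega(kp).$$

**Proof.** The first probability is $\langle\mathbf 1_{\Pi(a)},P^k\mathbf 1_{\Pi(b)}\rangle$. A sequence of counterexamples would be a long sequence with $n=k$, in which we may assume that $\Pi(a)$ and $\Pi(b)$ converge. This contradicts the self-adjointness of $T_1$. ∎

The condition $kp\to\infty$ is needed. Take the map $x\mapsto0$ with probability $1/k$ and the map $x\mapsto x+1$ otherwise. For $a=k/2$ and $b=2k$, the two probabilities tend to $1-e^{-1/2}$ and $(1-e^{-2})(1-e^{-1/2})$.

## 4 Forgetful Neural Nets

A net has $N$ neurons with states $\pm1$, symmetric couplings $J_{ij}=x_{ij}/N$ for $i\ne j$, and zero thresholds. It is shown a stream of patterns $\mathbf X\in\{\pm1\}^N$ whose components are independent fair signs. In the scheme of [2,5,8], each pattern updates the couplings by

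$$x_{ij}\mapsto\phi(x_{ij}+\epsilon h),\qquad h=X_iX_j. \tag{9}$$

The standard choices are the *marginalist* rule $\phi(x)=\lambda x$ with $0<\lambda<1$, the *smooth* rule $\phi=\tanh$, and the *clipped* rule $\phi(x)=[x]_1$. Here and below,

$$[x]_b=\max(-b,\min(x,b)).$$

More generally, a *monotone rule* is a monotone system whose maps are divided into two classes, labelled $+1$ and $-1$, each of total probability $1/2$. On input $h$, a bond applies a map from class $h$, drawn with the conditional probabilities and independently of other bonds. A deterministic rule has one map in each class, so that $p=1/2$. This covers (9) for any non-decreasing $\phi$ which admits an invariant probability measure. The rule may depend on $N$.

We consider the *stationary regime*, in which the couplings start as independent samples from $\pi$. For a single bond, let $F=x_0$ be the present value, and let $h_s$ be the input of *age* $s\ge0$, so that $h_0$ is the most recent. For a square-integrable random variable $G$, put

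$$\hat G(s)=\mathbb E[Gh_s].$$

Up to the factor $(N-1)/N$, the number $\hat F(s)$ is the expected *embedding strength* [5,8] of the pattern of age $s$.

Bessel's inequality gives $\|\hat G\|_{\ell^2}\le\|G\|_2$. Since $\|\sum_s c_sh_s\|_4\le2\|c\|_{\ell^2}$, duality and Hölder's inequality also give

$$\|\hat G\|_{\ell^2}\le2\|G\|_{4/3}\le2\|G\|_2\,\mathbb P(G\neq0)^{1/4}. \tag{10}$$

Thus rare values of a coupling carry little signal.

For $g\in L^2[0,1]$ we write $\hat g$ for $\hat G$ with $G=g(U_0)$. The conditional expectation of $g(U_0)$, given the process up to time $-s$, is $P^sg(U_{-s})$. Hence

$$\widehat{P^sg}(j)=\hat g(s+j),\qquad\sum_{s\le j<s'}\hat g(j)^2\le\|P^sg\|^2-\|P^{s'}g\|^2. \tag{11}$$

The second relation is Bessel's inequality for $P^sg(U_{-s})-P^{s'}g(U_{-s'})$.

By Bessel's inequality alone, $n$ patterns could each have normalised strength $n^{-1/2}$. Monotonicity lowers this by a factor $\sqrt e$.

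**Theorem 4.1** *There is a function $\omega$, tending to $0$ at infinity, such that the following holds. For every monotone rule, every $n\ge1$, and every non-decreasing function $G$ of $F$ with $\|G\|_2\le1$,*

$$\sum_{s\ge n}\Big(|\hat G(s)|-\frac1{\sqrt{en}}\Big)_+^2\le\omega(np).$$

**Proof.** Fix $b>1$ and $0<\tau<1$, and put $k=\lceil\tau n\rceil$. Let $\mathcal G$ be the compact set of non-decreasing functions $g$ on $[0,1]$ with $|g|\le b$ and $\|g\|\le1$. It is invariant under $P$. We claim that, as $np\to\infty$, uniformly in the rule, in $g\in\mathcal G$ and in $0\le j\le k$,

$$\|P^ng\|^2-\|P^{n+k}g\|^2\le\frac\tau e+o(1),\qquad\|P^{n+j}g-P^ng\|\le\tau+o(1). \tag{12}$$

Otherwise there is a long sequence of counterexamples in which $g$ and $j/n$ converge and the conclusion of Theorem 3.2 holds. The spectral theorem then gives a contradiction, since for all $\lambda\ge0$,

$$e^{-2\lambda}(1-e^{-2\lambda\tau})\le2\lambda e^{-2\lambda}\tau\le\frac\tau e,\qquad e^{-\lambda}(1-e^{-\lambda\tau})\le\tau.$$

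Write $[G]_b=g(U_0)$ with $g\in\mathcal G$. By (10) and Chebyshev's inequality, $\|\hat G-\hat g\|_{\ell^2}\le2b^{-1/2}$. For $s\ge n$, put

$$\beta_s=\frac1k\sum_{j<k}\hat g(s+j).$$

By (11) and the second part of (12), the sequences $\beta_s$ and $\hat g(s)$, for $s\ge n$, are at $\ell^2$ distance at most $\tau+o(1)$. By (11) and the first part of (12), applied to $P^{s-n}g$,

$$k\beta_s^2\le\|P^sg\|^2-\|P^{s+k}g\|^2\le\frac\tau e+o(1).$$

So $|\beta_s|\le(1+o(1))/\sqrt{en}$, uniformly in $s\ge n$. As $\sum_s\beta_s^2\le1$, it follows that $\sum_s(|\beta_s|-1/\sqrt{en})_+^2=o(1)$.

The sum in the theorem is therefore at most $(2b^{-1/2}+\tau+o(1))^2$. Let $b\to\infty$ and $\tau\to0$. ∎

The extremal case is unique. Put

$$L_n=\frac1{\sqrt n}\sum_{s\ge0}e^{-s/2n}h_s.$$

Up to scale, this is the stationary coupling of the marginalist rule with $\lambda=e^{-1/2n}$. We have $\|L_n\|_2\to1$, and $L_n$ converges in law to a standard Gaussian.

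**Theorem 4.2** *Along a long sequence of monotone rules, let $G$ be a non-decreasing function of $F$ with $\|G\|_2=1$. Suppose that at least $(1-o(1))n$ ages satisfy $\hat G(s)\ge(1-o(1))/\sqrt{en}$. Then $\|G-L_n\|_2\to0$.*

**Proof.** For any $\eta>0$, Theorem 4.1 shows that only $o(n)$ of these ages exceed $(1+\eta)n$. So they include all but $o(n)$ of the ages $s<n$.

It suffices to prove the conclusion along a subsequence of any given subsequence. Write $G=g_n(U_0)$. By Helly's theorem and the $L^2$ bound, we may assume that $g_n\to g$ in $L^{4/3}$, where $\|g\|\le1$. We may also assume the conclusion of Theorem 3.2.

Define contractions $W_n:L^2[0,1]\to L^2(0,\infty)$ by $W_nf(t)=\sqrt n\,\hat f(\lfloor tn\rfloor)$. By (10), $W_ng_n-W_ng\to0$. We may assume that both terms converge weakly to a function $a$. Then $a\ge e^{-1/2}$ almost everywhere on $(0,1)$. By (11), for $0<t<1$,

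$$\frac{1-t}e\le\int_t^1a^2\le\|T_tg\|^2-\|T_1g\|^2.$$

Divide by $1-t$ and let $t\to1$. This gives

$$\frac1e\le\int2\lambda e^{-2\lambda}\,d\langle E(\lambda)g,g\rangle.$$

The measure has mass at most $1$, and the integrand attains its maximum $1/e$ only at $\lambda=1/2$. Hence $T_tg=e^{-t/2}g$ for all $t>0$.

The first relation in (11) now gives $a(\cdot+t)=e^{-t/2}a$ for all $t>0$. So $a(t)=ce^{-t/2}$ almost everywhere, and $c\ge1$ because $a\ge e^{-1/2}$ on $(0,1)$. Finally,

$$\mathbb E[GL_n]\to\int_0^\infty a(t)e^{-t/2}\,dt=c\ge1,$$

which proves the theorem. ∎

## 5 Storage capacity of forgetful nets

Put the net in the state given by the pattern of age $s$, and update one neuron to the sign of its input, with ties giving $-1$. The $m=N-1$ bonds at this neuron are independent copies $(F^j,h^j)$ of the process of Section 4. They are also independent of the neuron's own components of the patterns. The probability that the neuron flips is therefore

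$$\operatorname{err}(s)=\mathbb P(\Sigma_s<0)+\tfrac12\mathbb P(\Sigma_s=0),\qquad\Sigma_s=\sum_{j=1}^mF^jh^j_s.$$

It does not depend on the total number of patterns presented. We say that the age $s$ is *stored* if $\operatorname{err}(s)\le\delta$. The *capacity* of the rule is the number of stored ages, which need not be consecutive. Put

$$\ell=\log(1/\delta),\qquad r=\sqrt{2\ell/m}.$$

If $\Sigma_s$ were Gaussian, storage would require $\hat F(s)$ to be at least about $r\|F\|_2$. The next lemma shows that this remains true for an arbitrary distribution of the couplings, after a truncation.

**Lemma 5.1** *For every $0<\eta<1/2$ there is $C$ such that the following holds whenever $\ell\ge C$ and $r\le1/C$. If a rule has capacity greater than $C/r$, then there is $b>0$ with $\mathbb P(|F|>b)\le Cr^2$ such that $H=[F]_b$ is non-zero and all but $C/r$ of the stored ages satisfy*

$$\hat H(s)\ge(1-\eta)^2\,r\,\|H\|_2.$$

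**Proof.** All constants depend only on $\eta$. Put $q=\eta r^2/8$, and choose $T\ge0$ with

$$\mathbb P(|F|>T)\le q\le\mathbb P(|F|\ge T).$$

Let $Y_j=F^jh^j_s$. The events $\{\sum_j[Y_j]_T\le0\}$ and $\{\max_jY_j\le T\}$ are decreasing in the independent variables $Y_j$, and together they imply $\Sigma_s\le0$. By Harris's inequality [7], they are positively correlated. Since $(1-q)^m\ge e^{-2qm}=\delta^{\eta/2}$,

$$\operatorname{err}(s)\ge\tfrac12\,\delta^{\eta/2}\,\mathbb P\Big(\sum_j[Y_j]_T\le0\Big). \tag{13}$$

If $T=0$, no age is stored. Otherwise, rescale $F$ so that $G=[F]_T$ has $\|G\|_2=1$. Then $T\le q^{-1/2}$.

Let $\chi=[tG]_\eta$, where $t$ is chosen so that $\|\chi\|_2=(1-\eta)r$. If there is no such $t$, put $t=\infty$ and $\chi=\eta\operatorname{sgn}G$; in this case $\|\chi\|_2\le(1-\eta)r$. Put $B=\mathbb E[G\chi]$.

We have $|G|\min(t,\eta/T)\le|\chi|\le t|G|$ and $t\ge(1-\eta)r$. Hence, for some $c>0$,

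$$B\ge\|\chi\|_2^2/t,\qquad B\ge\min(t,\eta/T)\ge cr.$$

The remainder $V=G-\chi/t$ satisfies $|V|\le|G|$. It vanishes outside the event $\{|\chi|=\eta\}$, which has probability at most $r^2/\eta^2$. By (10), $\|\hat V\|_{\ell^2}^2=O(r)$. So $\hat V(s)\le\eta B/2$ for all but $O(1/r)$ ages.

Let $s$ satisfy this last inequality, and suppose that either $t=\infty$ or $\hat\chi(s)\le(1-\eta)\|\chi\|_2^2$. We show that $s$ is not stored. In both cases,

$$\hat G(s)\le(1-\eta/2)B.$$

Tilt the law of each bond by the density $(1-h_s\chi)/Z$, where $Z=1-\hat\chi(s)=1+O(r)$. Under the tilted law, $Gh_s$ has second moment at most $2$ and mean

$$\frac{\hat G(s)-B}Z\le-\frac{\eta cr}{2Z}.$$

By Chebyshev's inequality, the event $\mathcal A=\{\sum_j[Y_j]_T\le0\}$ has tilted probability $\mathbb Q(\mathcal A)=1-O(1/\ell)$.

For $|x|\le\eta$ we have $(1+x)\log(1+x)\le x+x^2/(2(1-\eta))$, and also $1-1/Z\le\log Z$. The relative entropy of the $m$ tilted bonds therefore satisfies

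$$D(\mathbb Q\,\|\,\mathbb P)\le\frac{m\|\chi\|_2^2}{2(1-\eta)Z}\le\frac{(1-\eta)\ell}Z.$$

The standard inequality $-\log\mathbb P(\mathcal A)\le(D(\mathbb Q\|\mathbb P)+\log2)/\mathbb Q(\mathcal A)$ now gives $\mathbb P(\mathcal A)\ge\delta^{1-3\eta/4}$, provided $C$ is large. By (13), $\operatorname{err}(s)>\delta$.

Consequently, if the capacity exceeds $C/r$, then $t<\infty$, and all but $C/r$ of the stored ages satisfy

$$\hat\chi(s)>(1-\eta)\|\chi\|_2^2=(1-\eta)^2r\|\chi\|_2.$$

Finally, $\chi=t[F]_b$ with $b=\min(T,\eta/t)$, and $\mathbb P(|F|>b)\le q+r^2/\eta^2$. ∎

We can now prove the main result.

**Theorem 5.2** *Consider a sequence of monotone rules in the stationary regime, with $\delta\to0$ and $pN/\log(1/\delta)\to\infty$. Put*

$$n=\Big\lfloor\frac{N-1}{2e\log(1/\delta)}\Big\rfloor.$$

*(i) The capacity is at most $(1+o(1))n$.*

*(ii) The marginalist rule with $\lambda^2=1-1/n$ stores all the ages $s<n$.*

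*(iii) If the capacity is at least $(1-o(1))n$, then there are constants $c_N>0$ such that $F/c_N-L_n\to0$ in probability.*

**Proof.** The hypotheses give $\ell\to\infty$, $r\to0$, $np\to\infty$ and $n\sim1/(er^2)$.

(i) Fix $\eta$. We may assume that the capacity exceeds $C/r$. Take $H$ from Lemma 5.1, and apply Theorem 4.1 to $H/\|H\|_2$ with

$$n'=\big\lceil(1-\eta)^{-6}/(er^2)\big\rceil.$$

Then $1/\sqrt{en'}\le(1-\eta)^3r$. Apart from $C/r$ exceptions, each stored age $s\ge n'$ contributes at least $\eta^2(1-\eta)^4r^2$ to a sum which is $o(1)$. So the capacity is at most $n'+o(r^{-2})$. Let $\eta\to0$.

(ii) Up to scale, $F=\sum_s\lambda^sh_s$. Then $\Sigma_s-m\lambda^s$ is a weighted sum of independent signs, whose squared weights sum to at most $mn$. For $s<n$ we have $\lambda^{2s}\ge(1-1/n)^{n-1}\ge1/e$. By Hoeffding's inequality,

$$\operatorname{err}(s)\le\exp\Big(-\frac{m\lambda^{2s}}{2n}\Big)\le\exp\Big(-\frac m{2en}\Big)\le\delta.$$

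(iii) Apply Lemma 5.1 with $\eta\to0$ sufficiently slowly. Then $H/\|H\|_2$ satisfies the hypothesis of Theorem 4.2, and $\mathbb P(F\ne H)\to0$. Take $c_N=\|H\|_2$. ∎

In particular, the couplings of an optimal rule are asymptotically Gaussian. This excludes the other standard rules.

**Corollary 5.3** *There is $c>0$ such that, as $\delta\to0$ and $N/\log(1/\delta)\to\infty$, the smooth and clipped rules eventually have capacity at most $(1-c)n$, for every choice of $\epsilon>0$.*

**Proof.** Otherwise Theorem 5.2(iii) gives a sequence of such rules for which $F/c_N$ tends in law to a Gaussian. As $|F|\le1$, we have $c_N\to0$, so $F\to0$ in probability. Since $F$ has the same law as $\phi(F+\epsilon h)$ for an independent sign $h$, this forces $\epsilon\to0$.

For the clipped rule, let $\psi$ be smooth and compactly supported in $(-1,1)$, with $\psi''(0)\ne0$. Stationarity gives $\mathbb E\psi(F+\epsilon h)=\mathbb E\psi(F)$. So $\mathbb E\psi''(F)\to0$, a contradiction.

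For the smooth rule, stationarity gives $\mathbb E\operatorname{artanh}^2F=\mathbb EF^2+\epsilon^2$. Since $\operatorname{artanh}^2x\ge x^2+\frac23x^4$, we get $\mathbb EF^4\le\frac32\epsilon^2$. So $y=F/\sqrt\epsilon$ is tight. One step of (9) takes $y$ to

$$y+\sqrt\epsilon\,h-\epsilon y^3/3+O(\epsilon^{3/2}),$$

locally uniformly. Any limit law of $y$ therefore annihilates $\frac12\psi''-\frac13y^3\psi'$ for every smooth compactly supported $\psi$. Hence it has density proportional to $e^{-y^4/6}$. This is not Gaussian, which contradicts the convergence of types theorem. ∎

For a fixed error probability the capacity is linear in $N$, and we obtain the exact constant under a moment condition.

**Proposition 5.4** *Fix $0<\delta<1/2$, and let $z>0$ be the point at which the standard Gaussian tail equals $\delta$. Consider monotone rules with $pN\to\infty$ and $0<\mathbb EF^2<\infty$, for which $F^2/\mathbb EF^2$ is uniformly integrable. Their capacity is at most $(1+o(1))N/(ez^2)$, and marginalist rules attain this bound.*

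**Proof.** Normalise so that $\|F\|_2=1$. All but $\sqrt N$ ages have $|\hat F(s)|\le N^{-1/4}$. Uniformly over these ages, Lindeberg's theorem shows that $\operatorname{err}(s)$ is within $o(1)$ of the Gaussian tail at $\sqrt N\hat F(s)$. The upper bound now follows from Theorem 4.1, as in Theorem 5.2(i).

The normalised marginalist rule with $\lambda^2=1-1/k$ has bounded fourth moment, and $\hat F(s)\ge1/\sqrt{ek}$ for $s<k$. Take $k=\lfloor(1-\eta)N/(ez^2)\rfloor$ and let $\eta\to0$. ∎

Finally, we show that the factor $1/e$ is due to monotonicity. Fix $k$ and $\eta>0$, and choose $c_0,\dots,c_{k-1}\in[1,1+\eta]$ such that $1,c_0,\dots,c_{k-1}$ are rationally independent. For $w\in\{\pm1\}^k$ put $x(w)=\sum_sc_sw_s$. The points $x(w)\pm1$ are all distinct, so there is a continuous $\phi$ with

$$\phi(x(w)+h)=x(h,w_0,\dots,w_{k-2})\qquad(h=\pm1).$$

The rule (9) with $\epsilon=1$ then has the stationary coupling $F=\sum_{s<k}c_sh_s$. By Hoeffding's inequality it stores all the ages $s<k$ as long as $k\le m/(2(1+\eta)^2\ell)$. This matches the Hopfield net, with the oldest patterns discarded one at a time.

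Two kinds of synapse remain outside our results: randomised monotone rules with probabilities of order $\log(1/\delta)/N$ or smaller, and synapses with several internal variables, such as those of [3].
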